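# ON LEARNING MARGINALLY STABLE SYSTEMS IN CONTEXT: WHEN ATTENTION LAYERS MUST DIFFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what optimally trained linear attention computes on a long context when the eigenvalues of the underlying linear dynamical system (LDS) range over all of $[-1,1]$, as in the experiments of Vladarean, Zhang and Sra. One expects depth to recover the least-squares autoregression of window size $s$. We show that this fails below a sharp threshold on $s$. For any fixed depth and unrestricted weights, bounded loss forces the network to difference the series, as an ARIMA forecaster would. The network thus imposes unit roots at $\pm1$ on every system, although almost none has them. In hidden dimension $d$, the threshold is $d+2$ for a fixed observation vector and $2d+1$ for a random one. From the threshold on, a depth independent of the context length $T$ approaches least squares. For a random observation vector and $2\le s\le 2d-1$, reaching least squares takes depth $\Theta(\log T)$. We also give asymptotically optimal single-layer weights for windows two and three.

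## 1 INTRODUCTION

This paper studies in-context learning (ICL) of sequences generated by the partially observed LDS

$$x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+v_t, \tag{1}$$

where $w_t\sim\mathcal N(0,\Sigma_w)$, $v_t\sim\mathcal N(0,\sigma_v^2)$ and $x_0\sim\mathcal N(0,\Sigma_0)$ are all independent. Each sequence comes from a fresh system, and the task is to forecast $y_T$ from its past.

Vladarean et al. (2026) feed sliding windows of the sequence to one linear attention layer. For window size $s=1$, they prove that the optimal layer takes a step of Gradient Descent (GD) on the autoregressive, or AR($s$), least-squares loss. They leave the optima for $s\ge2$ open, and propose in-context minimization of this loss as an explanation of why transformers rival the Kalman Filter.

All four of their experimental settings draw the eigenvalues of $A$ uniformly from $[-1,1]$. Almost every system is then stable, but there is no common stability margin. We ask: *under this prior, is the AR($s$) loss the objective that optimal attention minimizes as the context grows?* The answer depends on how $s$ compares with $d$. Our contributions are the following.

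**C1.** Theorem 4.1 shows that below a threshold $s^\star$, no network of fixed depth asymptotically beats the best autoregression on the differences $y_t-y_{t-2}$. This floor lies strictly above the AR($s$) loss. It also holds at every window size when the depth $L$ satisfies $3^L<2d+1$.

**C2.** Theorem 4.2 shows that both the floor and the threshold are exact. Below $s^\star$, GD on the differenced series approaches the floor. From $s^\star$ on, networks approach the AR($s$) loss.

**C3.** Theorem 4.3 lets the depth grow with $T$. For random $c$ and $2\le s\le2d-1$, depth of order $\log T$ is necessary and sufficient to reach the AR($s$) loss.

**C4.** Theorem 5.1 solves the single-layer problem of Vladarean et al. for $s\le3$ and $T\to\infty$ in their first experimental setting. The optimal forecast tends to zero for $s=1$ and to $y_{T-2}$ for $s=2$. For $s=3$ it is one GD step on the differenced series.

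## 2 RELATED LITERATURE

**ICL for linear regression with i.i.d. data.** Von Oswald et al. (2023) construct attention layers that run GD, and we reuse their construction. Ahn et al. (2023) and Mahankali et al. (2023) prove one-layer optimality. Gatmiry et al. (2024) show that the worst-case depth for regression is logarithmic in the condition number, which is the closest precedent for Theorem 4.3. Conditioning alone does not explain our threshold, since the condition number is unbounded on both sides of it.

**ICL and dynamical systems.** Cole et al. (2025) study fully observed systems with a stability margin. They prove that depth $O(\log T)$ suffices, and give a loss floor for one layer with bounded weights. Zhou et al. (2025) use sliding-window tokens for a fixed stationary process, where the gap to linear prediction vanishes as $T$ grows. They also prove the degree bound in Lemma 3.1. Our floor persists as $T\to\infty$, holds for every fixed depth and all weights, and is matched by a construction.

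**Differencing and marginal stability.** Differencing is due to Box & Jenkins (1976). Hazan et al. (2017) and Marsden & Hazan (2025) build it, and more general filters, into LDS predictors. Least squares handles marginal stability without it (Ghai et al., 2020; Tsiamis & Pappas, 2020). To our knowledge, differencing has not previously been shown to be forced by an architecture.

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** We write $\vartheta$ for the sampled system and $\mathbb E_\vartheta$ for expectation given $\vartheta$. The positive constants $C$ and $\kappa$ may change from line to line and never depend on $T$ or $\vartheta$. We set $\mathbf 1_\pm=((\pm1)^k)_{k=0}^s$.

**Data distribution.** We work with two priors.

**Assumption 3.1** (LDS family). *We have $\Sigma_w\succ0$, $\sigma_v>0$ and $A=P\,\mathrm{diag}(a)P^{-1}$ with $a\sim\mathrm{Unif}([-1,1]^d)$. One of the following holds.*

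- ***(F)** $P=I$, $c$ is the all-ones vector, $\Sigma_w=\sigma_w^2I$ and $\Sigma_0=\sigma_0^2I$. We set $s^\star=d+2$.*
- ***(R)** $a$, $P$ and $c$ are independent, $\|P\|$ and $\|P^{-1}\|$ are bounded, and $c$ is uniform on a cube. We set $s^\star=2d+1$.*

Prior (F) is setting (a) of Vladarean et al. Prior (R) contains their settings (b) and (c), as well as (d) when the condition number of $P$ is bounded.

**Token construction.** Let $N=T-s-1$ and $\bar y_t=(y_t,\dots,y_{t+s-1})^\top$. The context tokens are $z_t=(y_t,\dots,y_{t+s})^\top$ for $t\le N$, with Gram matrix $G=\frac1N\sum_{t\le N}z_tz_t^\top$. The query is $z_{N+1}=(\bar y^\top,0)^\top$, where $\bar y:=\bar y_{T-s}$.

**Transformer architecture.** A network embeds the tokens linearly as vectors $h_t$ of any width. Each of its $L$ layers, with any number of heads, updates all tokens by

$$h_t\leftarrow h_t+\sum_{\text{heads}}W_V^\top\Big(\frac1N\sum_{i\le N}h_ih_i^\top\Big)W_{QK}^\top h_t. \tag{2}$$

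This is the masking of Ahn et al. (2023). The forecast $\hat y_T$ is a linear function of the final $h_{N+1}$. The layer of Vladarean et al. is the case of one layer, one head, identity embedding and last-coordinate readout.

**Lemma 3.1.** *The forecasts of depth-$L$ networks are exactly the functions $\pi(G)^\top\bar y$, where $\pi$ is a polynomial map of degree at most $D_L=(3^L-1)/2$.*

The loss is $\mathcal L_T(\hat y_T)=\mathbb E(\hat y_T-y_T)^2$, without a factor $\frac12$. Its minimum over depth-$L$ networks is $\mathcal R_T(s,L)$. Weights are unrestricted and may depend on $T$.

**The big picture: two oracles.** Let $\gamma_k$ be the stationary autocovariances of $y$ given $\vartheta$. Put $\gamma=(\gamma_0,\dots,\gamma_s)$ and $\Gamma=[\gamma_{|i-j|}]_{i,j=0}^s$. Let $r_\vartheta(\alpha)$ be the stationary mean squared error of the forecast $\alpha^\top\bar y$. The *AR oracle* $\hat y_T^{\rm AR}$ uses the minimizer $\alpha^{\rm AR}$ of $r_\vartheta$, which is the population solution of AR($s$) least squares.

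For $s\ge2$, let $u_t=y_t-y_{t-2}$ and $\bar u=(u_{T-s+2},\dots,u_{T-1})^\top$. The *differencing oracle* is

$$\hat y_T^\Delta=y_{T-2}+\beta^\top\bar u, \tag{3}$$

where $\beta=\beta(\vartheta)\in\mathbb R^{s-2}$ minimizes the stationary error. Equivalently, it minimizes $r_\vartheta$ among autoregressions with unit roots at $\pm1$.

Write $\mathcal R_s^{\rm AR}$ and $\mathcal R_s^\Delta$ for the stationary errors of the two oracles, averaged over the prior. Then

$$\mathcal R_s^{\rm AR}<\mathcal R_s^\Delta<\infty. \tag{4}$$

The gap can be large. On white noise, differencing multiplies the error by $1+1/\lfloor s/2\rfloor$. Lemma 3.1 and (4) are proven in Appendix A.

## 4 OPTIMAL PREDICTORS ON LONG CONTEXTS

Our analysis rests on an algebraic property of the prior. Let $\tilde c=P^\top c$ and $\lambda_\pm=\tilde c_1^2/(1\mp a_1)$. These weights measure how strongly the first mode excites the directions $\mathbf 1_\pm$, and both have infinite mean. All proofs for this section are in Appendix B.

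**Lemma 4.1.** *Let $\phi$ be a polynomial in $\gamma$, and suppose that $s<s^\star$ or $\deg\phi<d$. If $\mathbb E[\lambda_+\phi^2]<\infty$ or $\mathbb E[\lambda_-\phi^2]<\infty$, then $\phi=0$ almost surely.*

A forecast with bounded loss must cancel a unit root on the systems that nearly have one. Lemma 4.1 implies that a polynomial forecast can do so only by cancelling it on all systems.

**Theorem 4.1** (Forced differencing). *Fix $s$ and $L$ with $s<s^\star$ or $3^L<2d+1$.*

*(a) If $s=1$, then $\mathcal R_T(s,L)\to\infty$.*

*(b) If $s\ge2$, every sequence of depth-$L$ networks with bounded loss satisfies*

$$\mathcal L_T(\hat y_T)=\mathcal R_s^\Delta+\mathbb E(\hat y_T-\hat y_T^\Delta)^2+o(1)\qquad\text{as }T\to\infty. \tag{5}$$

By (5), minimizing the training loss is asymptotically the same as imitating the differencing oracle. The main difficulty in the proof is that large weights can amplify the sampling noise and the edge terms of $G$. We handle this by keeping both as separate variables in the limit.

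**Theorem 4.2** (Window threshold). *Both $\lim_{L\to\infty}\liminf_{T\to\infty}\mathcal R_T(s,L)$ and $\lim_{L\to\infty}\limsup_{T\to\infty}\mathcal R_T(s,L)$ equal*

$$\begin{cases}\infty,& s=1,\\ \mathcal R_s^\Delta,& 2\le s<s^\star,\\ \mathcal R_s^{\rm AR},& s\ge s^\star.\end{cases}$$

*In the middle regime, a single-head network of width $s+1$ running $L$ steps of GD on the differenced series has limiting loss at most $\mathcal R_s^\Delta+Ce^{-\kappa L}$.*

The obstruction remains when depth and context length grow together.

**Theorem 4.3** (Depth needed to escape). *Let $L=L_T$ depend on $T$.*

*(a) Under (R) with $2\le s\le2d-1$, there is $\kappa_0>0$ such that $L_T\le\kappa_0\log T$ implies $\liminf_T\mathcal R_T(s,L_T)>\mathcal R_s^{\rm AR}$.*

*(b) Under either prior, for $s\ge2$ and $\varepsilon>0$, $L_T\ge(1+\varepsilon)\log_3T$ implies $\mathcal R_T(s,L_T)\to\mathcal R_s^{\rm AR}$.*

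### 4.1 DISCUSSION

The threshold has a simple reading. The $s+1$ autocovariances split into two heavy-tailed combinations and the $s-1$ bounded autocovariances of the differenced series. The heavy-tailed ones would reveal a nearby unit root, but a polynomial that relies on them has diverging loss. The bounded ones identify the eigenvalues exactly when $s\ge s^\star$.

For $d=5$, the dimension used by Vladarean et al., the thresholds are $7$ and $11$. Every window in their experiments lies below them. Networks with one or two layers are subject to the floor at every window size.

The effect comes from the edge of the spectrum. With a common stability margin, $\Gamma$ is uniformly well conditioned, and ordinary GD layers approach the AR oracle for every $s$. Analyses that assume such a margin therefore describe a different optimum from the one selected by Assumption 3.1.

## 5 EXPLICIT OPTIMAL LAYERS

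We now return to the exact architecture of Vladarean et al. The proof of the next result is in Appendix C.

**Theorem 5.1.** *Assume (F) with $d\ge2$, and let $\eta=1/(2d\sigma_w^2+2\sigma_v^2)$.*

*(a) For $s=1$, the optimal GD step size is $O(1/T)$. The optimal forecast tends to $0$ in probability, and its loss is $\frac12d\sigma_w^2\log T+O(1)$.*

*(b) For $s\in\{2,3\}$, every sequence of layers within $o(1)$ of the optimal loss satisfies $\mathbb E(\hat y_T-\hat y_T^\Delta)^2\to0$, where*

$$\hat y_T^\Delta=\begin{cases}y_{T-2},&s=2,\\ y_{T-2}+\eta\sigma_w^2\,\mathrm{Tr}(A)\,(y_{T-1}-y_{T-3}),&s=3.\end{cases}$$

*The limiting losses are $1/\eta$ and $1/\eta-\eta d\sigma_w^4/3$, and no fixed depth improves on them. They are attained by $W_V=[\,0\ \ b\,]$ with, respectively,*

$$b=\begin{bmatrix}-1\\0\\1\end{bmatrix},\ W_{QK}=\eta\begin{bmatrix}-1&0&1\\0&0&0\\0&0&0\end{bmatrix};\qquad b=\begin{bmatrix}0\\-1\\0\\1\end{bmatrix},\ W_{QK}=\eta\begin{bmatrix}1&0&-1&0\\0&-1&0&1\\-1&0&1&0\\0&0&0&0\end{bmatrix}. \tag{6}$$

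The weights (6) have the checkerboard support that Vladarean et al. proposed for minimizers. They also satisfy a further constraint: $b$ and each row of $W_{QK}$ sum to zero. For $s=2$, the optimal forecast of any fixed depth does not adapt to the system at all.

## 6 LIMITATIONS & FUTURE DIRECTIONS

Our results concern global optima as $T\to\infty$. The divergence behind them is logarithmic, so we make no claim about short contexts such as $T=30$, and we report no experiments. For $L\ge2$ we do not treat causal masks inside the context. The constructions that reach the AR oracle use many heads.

Theorem 4.3 leaves open the constant in front of $\log T$, and its lower bound covers neither (F) nor $s=2d$. Priors with complex eigenvalues near the unit circle are a natural next case, since no fixed finite filter removes a whole arc of unit roots.

## A SECTION 3 PROOFS

**Proof of Lemma 3.1.** After $\ell$ layers we have $h_t=M_\ell z_t$, where $M_0$ is constant and

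$$M_{\ell+1}=M_\ell+\sum_{\rm heads} W_V^\top M_\ell GM_\ell^\top W_{QK}^\top M_\ell .$$

Since $D_{\ell+1}=3D_\ell+1$, the degree of $M_\ell$ in $G$ is at most $D_\ell$.

Conversely, embed $z_t$ by padding it with zeros. Suppose that after $\ell$ layers the token has a coordinate $\mathfrak m(G)z_{t,k}$ for each $k$ and each monomial $\mathfrak m$ of degree at most $D_\ell$. A head whose value, key and query each read one such coordinate can write $\mathfrak m_1\mathfrak m_2G_{ij}\mathfrak m_3z_{t,k}$ to an unused coordinate. Every nonconstant monomial of degree at most $3D_\ell+1$ arises in this way. The readout then forms any linear combination. $\square$

**Proof of (4).** Finiteness follows from Lemma B.1(c) below. Since $r_\vartheta$ is strictly convex, it suffices to show that the AR oracle has no unit root at $1$ or $-1$.

If it had one, its stationary error would be $e=b_T\mp b_{T-1}$, where $b_t$ is a fixed linear combination of $y_{t-s+1},\dots,y_t$. The error is orthogonal to $\bar y$, hence to $b_{T-1}$. Thus $\mathrm{Var}(b_T)=\mathrm{Var}(e)+\mathrm{Var}(b_{T-1})$. Stationarity gives $\mathrm{Var}(e)=0$, whereas $\mathrm{Var}(e)\ge\sigma_v^2$. $\square$

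## B SECTION 4 PROOFS

### B.1 PRELIMINARIES

Let $S=P^{-1}\Sigma_wP^{-\top}$, so that $\kappa I\preceq S\preceq CI$. The state $P^{-1}x_t$ has stationary covariance $S^\infty=[S_{ij}/(1-a_ia_j)]$. Therefore

$$\gamma_k=\sum_j\frac{m_ja_j^k}{1-a_j^2}+\sigma_v^2\mathbb 1_{k=0},\qquad m_j=\tilde c_j(B\tilde c)_j,\qquad B_{ji}=\frac{(1-a_j^2)S_{ij}}{1-a_ia_j}. \tag{7}$$

The $m_j$ are bounded, and they all equal $\sigma_w^2$ under (F). We use the following affine coordinates for $\gamma$, with $0\le k\le s-2$:

$$h_\pm=\gamma_0-\sigma_v^2\pm\gamma_1=\sum_j\frac{m_j}{1\mp a_j},\qquad \mu_k=\gamma_k-\gamma_{k+2}-\sigma_v^2\mathbb 1_{k=0}=\sum_jm_ja_j^k. \tag{8}$$

For $s\ge2$, let $\Delta$ be the matrix sending $z_t$ to $(u_{t+2},\dots,u_{t+s})^\top$. Its kernel is spanned by $\mathbf 1_\pm$. Put $G^\Delta=\Delta G\Delta^\top$ and $\Gamma^\Delta=\Delta\Gamma\Delta^\top$. The entries of $\Gamma^\Delta$ are $2\gamma_k-\gamma_{k+2}-\gamma_{|k-2|}$ for $k\le s-2$. They are related to $\mu=(\mu_0,\dots,\mu_{s-2})$ by an invertible triangular affine map.

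### B.2 AUXILIARY RESULTS

**Lemma B.1.** *The following bounds hold uniformly in $\vartheta$.*

*(a) The covariance of $(y_1,\dots,y_T)$ is at most $C$ times its stationary version. Moreover, $\mathbb E_\vartheta y_t^2\asymp1+\sum_j\tilde c_j^2\sum_{k<t}a_j^{2k}$.*

*(b) $\Gamma\succeq\sigma_v^2I$ and $\Gamma\succeq\kappa\lambda_\pm\mathbf 1_\pm\mathbf 1_\pm^\top$.*

*(c) For $s\ge2$, $\kappa I\preceq\Gamma^\Delta\preceq CI$, and $\mathbb E_\vartheta\|G^\Delta-\Gamma^\Delta\|^k\le C_kT^{-k/2}$ for every $k\ge1$.*

**Proof.** (a) The first claim holds because $\Sigma_0\preceq C\Sigma_w$ and the stationary state covariance dominates $\Sigma_w$. The second follows by unrolling (1) and using $\kappa I\preceq S\preceq CI$.

(b) Since $S\succeq\kappa I$, the stationary output contains an independent AR(1) summand with coefficient $a_1$ and innovation variance $\kappa\tilde c_1^2$. With $v=(a_1^k)_{k=0}^s$, this gives

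$$\Gamma\succeq\frac{\kappa\tilde c_1^2}{1-a_1^2}vv^\top+\sigma_v^2I.$$

Now use $\mathbf 1_\pm\mathbf 1_\pm^\top\preceq2vv^\top+2\|v-\mathbf 1_\pm\|^2I$ and $\|v-\mathbf 1_\pm\|\le C(1\mp a_1)$.

(c) For $|z|=1$ and $|a_j|<1$ we have $|1-z^2|\le4|1-a_jz|$. Hence the stationary spectral density of $u$ is at most $C$. This bounds $\Gamma^\Delta$ above, and $\sigma_v^2\Delta\Delta^\top$ bounds it below.

By (a), the covariance of $(u_t)_{t\le T}$ has norm at most $C$, so each entry of $G^\Delta$ has variance $O(1/N)$. For the bias, the initial covariance of $P^{-1}x_t$ differs from $S^\infty$ by at most $C(1-a_i^2)^{-1/2}(1-a_j^2)^{-1/2}$ in entry $(i,j)$. For $t'\ge t$, the moment $\mathbb E_\vartheta u_tu_{t'}$ is therefore within $C\sum_j(1-a_j^2)a_j^{2t-4}$ of its stationary value. Summing over $t$ gives a bias of $O(1/N)$. Higher moments follow from Gaussian hypercontractivity. $\square$

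In particular, the errors $e_T^{\rm AR}=\hat y_T^{\rm AR}-y_T$ and $e_T^\Delta=\hat y_T^\Delta-y_T$ have conditional variance at most $C$ when $s\ge2$.

**Lemma B.2.** *Let $s\ge2$. If $\mathbb E\,r_\vartheta(\alpha(\vartheta))<\infty$, then $\mathcal L_T(\alpha^\top\bar y)\to\mathbb E\,r_\vartheta(\alpha)$. For a fixed polynomial map $\pi$, the difference $\pi(G^\Delta)^\top\bar y-\pi(\Gamma^\Delta)^\top\bar y$ tends to zero in $L^2$.*

**Proof.** The first claim is dominated convergence, using Lemma B.1(a). By Cauchy–Schwarz and Lemma B.1(c), the mean square of the difference is at most $CT^{-1}\mathbb E\|\bar y\|^2=O(T^{-1}\log T)$. $\square$

Let $\hat\gamma$ be the first row of $G$. For $0\le i,j<s$,

$$G_{i+1,j+1}-G_{i,j}=(y_{T-s+i}\,y_{T-s+j}-y_{1+i}\,y_{1+j})/N. \tag{9}$$

So $G$ is linear in $\hat\gamma$ plus a quadratic in $(\bar y_1,\bar y)$. Define

$$\xi_T=\sqrt N(\hat\gamma-\gamma),\qquad Z_T=\big(\xi_T,\ \bar y_1,\ (\bar y,y_T)\big).$$

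**Lemma B.3.** *For almost every $\vartheta$, the vector $Z_T$ converges in all moments and in total variation to a centered Gaussian vector $Z$. The three blocks of $Z$ are independent, the last has covariance $\Gamma$, and $\mathrm{Cov}(Z)\succeq\kappa I$.*

**Proof.** Fix a stable system. The covariance of $(y_t)_{t\le T}$ has bounded norm, and the transient decays geometrically. Up to constant shifts, the entries of $\xi_T$ are quadratic forms whose matrices have operator norm $O(N^{-1/2})$ and Frobenius norm $O(1)$. Hence all joint cumulants of $Z_T$ of order at least three tend to zero, and so does its mean.

Quadratic and linear forms are uncorrelated, and the two windows decorrelate. By Bartlett's formula (Brockwell & Davis, 1991), the limiting variance of $b^\top\xi_T$ is

$$\frac1\pi\int_{-\pi}^\pi\Big(\sum_kb_k\cos k\omega\Big)^2f(\omega)^2\,d\omega\ \ge\ \sigma_v^4\|b\|^2,\qquad f(\omega)=\sum_{k\in\mathbb Z}\gamma_{|k|}e^{ik\omega}\ge\sigma_v^2 .$$

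The other two blocks have covariance at least $\sigma_v^2I$.

Finally, a vector of multiple Wiener integrals of fixed orders that converges in law to a nondegenerate Gaussian also converges in total variation (Nourdin & Poly, 2013). Apply this to $Z_T-\mathbb E_\vartheta Z_T$. $\square$

**Lemma B.4.** *Let $s\ge2$. Every sequence of networks with bounded loss, of arbitrary depths, satisfies $\mathcal L_T(\hat y_T)=\mathcal R_s^{\rm AR}+\mathbb E(\hat y_T-\hat y_T^{\rm AR})^2+o(1)$.*

**Proof.** Let $Z_T'$ be $Z_T$ without $y_T$. By (9), $\hat y_T-\hat y_T^{\rm AR}$ is a function of $(\vartheta,Z'_T)$. In the limit law, the AR error is centered and independent of $Z'$.

Convergence in total variation and bounded variance give $\sup_{|g|\le1}|\mathbb E_\vartheta[e_T^{\rm AR}g(Z_T')]|\to0$. Thus $\mathbb E[e_T^{\rm AR}\mid\vartheta,Z_T']\to0$ in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$. The cross term in the expansion of $\mathcal L_T$ therefore vanishes, and Lemma B.2 finishes the proof. $\square$

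Let $\alpha^0$ be the vector with $\alpha^{0\top}\bar y=y_{T-2}$.

**Lemma B.5.** *Let $s\ge2$. Suppose a vector $\tau(\vartheta)$ determines $\Gamma$, that $\psi(\tau)\ne0$ almost surely, and that $\mathbb E[\psi^2\gamma_0e^{\delta\|\tau\|}]<\infty$ for some $\delta>0$. Then the infimum of $\mathbb E\,r_\vartheta(\alpha^0+\psi\,\pi(\tau))$ over polynomial maps $\pi$ is $\mathcal R_s^{\rm AR}$.*

**Proof.** Let $g=\psi^{-1}(\alpha^{\rm AR}-\alpha^0)\mathbb 1_{\gamma_0\le K}$. Since $r_\vartheta(\alpha^0)\le C$, we have $\mathbb E\,r_\vartheta(\alpha^0+\psi g)\to\mathcal R_s^{\rm AR}$ as $K\to\infty$.

The function $g$ of $\tau$ is square integrable for the measure $\psi^2\gamma_0\,d\mathbb P$. Polynomials in $\tau$ are dense in that $L^2$ space because of the exponential moment. Replacing $g$ by $\pi$ changes the stationary forecast by at most $s\,\mathbb E[\psi^2\gamma_0\|g-\pi\|^2]$ in mean square. $\square$

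**Lemma B.6.** *Fix $P$, $a_1=\pm1$ and $a_2,\dots,a_d\in(-1,1)$, and extend (7) to this point by continuity. Then $m_1,\dots,m_d$ are algebraically independent polynomials in $\tilde c$.*

**Proof.** The first row of $B$ is $(S_{11},0,\dots,0)$. Deleting the first row and column leaves a positive diagonal matrix times a positive definite one. So all principal minors of $B$ are nonzero.

If $m(\tilde c)=0$ for a complex $\tilde c$ with support $J$, then $B_{JJ}\tilde c_J=0$, and hence $\tilde c=0$. A polynomial map $\mathbb C^d\to\mathbb C^d$ with a nonempty finite fiber has dense image, which proves the claim. $\square$

### B.3 PROOF OF LEMMA 4.1

We treat $\lambda_+$. The other case exchanges the roles of $1$ and $-1$.

Write $\phi=\Phi(h_+,h_-,\mu)$ and substitute (8) to obtain a rational function $F(a,m)$. Under (R) we regard $m$ as a free variable, and under (F) we fix $m_j=\sigma_w^2$. The function $F$ is symmetric in the pairs $(a_j,m_j)$, and its denominator is a power of $\prod_j(1-a_j^2)$. Suppose that $F\not\equiv0$.

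**Step 1: $F$ is a polynomial that vanishes whenever some $a_j=1$.** Write $F=(1\mp a_1)^{k_\pm}F_\pm$, where $F_\pm$ is regular and not identically zero on $a_1=\pm1$. For almost every $(P,c,a_2,\dots,a_d)$, the quantity $F_\pm(a,m(a,\tilde c))$ has a nonzero limit as $a_1\to\pm1$. Under (R), this uses Lemma B.6.

By Fubini's theorem, $\int_{-1}^1\phi^2(1-a_1)^{-1}da_1$ is almost surely finite. This forces $k_+\ge1$ and $k_-\ge0$. Symmetry gives the same conclusion for each $a_j$.

**Step 2: the case $\deg\phi<d$.** Each coordinate in (8) is a sum of one-mode terms. So $F$ is a sum of terms that each omit some $a_j$. Its $d$-fold alternating difference between any $a,a'\in(-1,1)^d$, at fixed $m$, is therefore zero. Let $a'\to(1,\dots,1)$. By Step 1 only the term $F(a,m)$ survives, so $F\equiv0$, a contradiction.

**Step 3: the case $s<s^\star$.** We move an eigenvalue to $1$ while keeping $\mu$ fixed. Take distinct $a_j\in(-1,1)$ and $m_j>0$. With $\chi(z)=\prod_j(z-a_j)$, define the polynomial $Q$ by

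$$\frac{Q(z)}{\chi(z)}=\sum_j\frac{m_j}{z-a_j}=\sum_{k\ge0}\Big(\sum_jm_ja_j^k\Big)z^{-k-1}.$$

Then $h_\pm=\pm Q(\pm1)/\chi(\pm1)$. For real $\tau$, put $\chi_\tau=\chi+\tau\dot\chi$ and $Q_\tau=Q+\tau\dot Q$, so that

$$\frac{Q_\tau}{\chi_\tau}-\frac Q\chi=\frac{\tau(\dot Q\chi-Q\dot\chi)}{\chi\chi_\tau}. \tag{10}$$

*Under (F),* take $\dot\chi=1$ and $\dot Q=0$. Then $Q_\tau=\sigma_w^2\chi_\tau'$, so each complex root of $\chi_\tau$, counted with multiplicity, still has weight $\sigma_w^2$. Expression (10) is $O(z^{-d-1})$. The moments of order at most $d-1$ are thus preserved.

*Under (R),* take

$$\dot\chi=-\chi\sum_j\frac{\nu_j}{z-a_j},\qquad \nu_j=\frac1{m_j\chi'(a_j)^2}>0,\qquad \dot Q=\frac{1+Q\dot\chi}{\chi}.$$

This is the classical pencil of quasi-orthogonal polynomials (Akhiezer, 1965). Since $Q\dot\chi=-1$ at each $a_j$, $\dot Q$ is a polynomial of degree at most $d-2$. Expression (10) is $O(z^{-2d})$, so the moments of order at most $2d-2$ are preserved. For $\tau\ne0$, the roots of $\chi_\tau$ solve $\tau\sum_j\nu_j/(z-a_j)=1$. There is one in each gap between the $a_j$ and one outside their range, so all are simple.

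In both cases $\mu$ is preserved, because $s<s^\star$. The roots $a(\tau)$ and weights $m(\tau)$ vary continuously, and $\dot\chi(\pm1)\ne0$. Consider the rational function

$$H(\tau)=\Phi\Big(\frac{Q_\tau(1)}{\chi_\tau(1)},\,-\frac{Q_\tau(-1)}{\chi_\tau(-1)},\,\mu\Big).$$

It is finite at infinity. Its only possible poles are the real points $\tau_\pm$ at which $\chi_\tau(\pm1)=0$. For all other real $\tau$ it equals $F(a(\tau),m(\tau))$. By Step 1, this is bounded near $\tau_\pm$ and tends to zero at $\tau_+$.

So $H$ has no poles, is constant, and equals zero. Hence $F(a,m)=H(0)=0$ on an open set, a contradiction. $\square$

### B.4 PROOF OF THEOREM 4.1

Take depth-$L$ networks with bounded loss along some sequence of $T$. It suffices to prove (5), or to reach a contradiction when $s=1$, along a further subsequence.

**Step 1: compactness.** By Lemma 3.1 and (9), the error is $e_T:=\hat y_T-y_T=p_T(\vartheta,Z_T)$. Here $p_T(\vartheta,\cdot)$ is a polynomial of degree at most $2D_L+1$, and its coefficients are polynomials in $\gamma$ of degree at most $D_L$. Modulo almost sure equality of coefficients, such functions form a finite-dimensional space $\mathcal W$ that does not depend on $T$.

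If $p_T\to p$ in $\mathcal W$, then Lemma B.3 and Fatou's lemma give

$$\mathbb E\,p(\vartheta,Z)^2\le\liminf_T\mathbb E\,p_T(\vartheta,Z_T)^2. \tag{11}$$

Suppose $p_T$ were unbounded. Applying (11) to $p_T/\|p_T\|$ would give a nonzero $p$ with $\mathbb E\,p^2=0$, which is impossible since $Z$ is nondegenerate. We may therefore assume that $p_T\to p$ with $\mathbb E\,p^2<\infty$. The derivative of $p$ in its last variable is $-1$.

**Step 2: invariance.** Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\kappa I$. Let $g$ be a polynomial of degree at most $n$, and let $\phi$ be the coefficient of one of its monomials of degree $n$. Then

$$\mathbb E[\nabla g^\top\Sigma\nabla g]\le n\,\mathbb Eg^2,\qquad \mathbb Eg^2\ge\kappa^n\phi^2. \tag{12}$$

The first inequality follows from the Hermite expansion. For the second, write $Z$ as $\sqrt\kappa$ times a standard Gaussian plus an independent remainder. Condition on the remainder and keep one top-order Hermite coefficient.

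Let $\partial_\pm$ denote differentiation of the last block along $\mathbf 1_\pm$. Lemma B.1(b) and the first inequality give $\mathbb E[\lambda_\pm(\partial_\pm p)^2]<\infty$. Suppose $\partial_\pm p\ne0$ in $\mathcal W$, and let $\phi$ be a nonzero coefficient of top degree. The second inequality gives $\mathbb E[\lambda_\pm\phi^2]<\infty$. This contradicts Lemma 4.1, since $s<s^\star$ or $D_L<d$. Hence $\partial_+p=\partial_-p=0$.

**Step 3: conclusion.** If $s=1$, the vectors $\mathbf 1_\pm$ span the last block. Then $p$ cannot have derivative $-1$ in its last variable, which proves (a).

If $s\ge2$, then $p$ depends on the last block only through its differences $(\bar u,u)$. So $p=g(\vartheta,\xi,\bar y_1,\bar u)-u$ for some $g$. Given $\vartheta$, the limiting error $e^\Delta=\beta^\top\bar u-u$ is centered and independent of $(\xi,\bar y_1,\bar u)$. Therefore

$$\mathbb E_\vartheta[e_Te_T^\Delta]\to\mathbb E_\vartheta[p\,e^\Delta]=\mathbb E_\vartheta(e^\Delta)^2.$$

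The square of the left side is at most $C\,\mathbb E_\vartheta e_T^2$, so the left side is uniformly integrable in $\vartheta$. Hence $\mathbb E[e_Te_T^\Delta]\to\mathcal R_s^\Delta$. Lemma B.2 gives $\mathbb E(e_T^\Delta)^2\to\mathcal R_s^\Delta$. Expanding $\mathbb E(e_T-e_T^\Delta)^2$ yields (5). $\square$

### B.5 PROOF OF THEOREM 4.2

The lower bounds are Theorem 4.1 and Lemma B.4. We give the constructions.

**Below the threshold.** Let $\rho^\top$ be the last row of $\Delta$, let $U$ consist of its other rows, and let $\mathbf e$ be the last basis vector of $\mathbb R^{s+1}$. In each layer use one head with $W_V^\top=-\eta'\mathbf e\rho^\top$ and $W_{QK}=U^\top U$.

Since $U\mathbf e=0$ and $\rho^\top\mathbf e=1$, induction gives $h_t=z_t-(\beta_\ell^\top Uz_t)\mathbf e$ after $\ell$ layers, where $\beta_0=0$ and

$$\beta_{\ell+1}=\beta_\ell+\frac{\eta'}N\sum_{i\le N}(u_{i+s}-\beta_\ell^\top Uz_i)\,Uz_i .$$

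This is GD for the autoregression of $u$. Reading coordinate $s-1$ minus coordinate $s+1$ of the query gives $y_{T-2}+\beta_L^\top\bar u$.

The vector $\beta_L$ is a polynomial in $G^\Delta$, so Lemma B.2 lets us replace $G^\Delta$ by $\Gamma^\Delta$. For a small constant $\eta'$, Lemma B.1(c) makes the resulting iterates converge to $\beta$ geometrically, uniformly in $\vartheta$.

**From the threshold on.** Under (F), the moments $\mu_1,\dots,\mu_d$ are available. By Newton's identities they determine the eigenvalues, and $\psi=\prod_j(1-a_j^2)$ is a polynomial in them.

Under (R), the moments $\mu_0,\dots,\mu_{2d-1}$ are available. They determine the signed measure $\sum_jm_j\delta_{a_j}$, by invertibility of Vandermonde matrices. Take $\psi=\psi_+\psi_-$, where

$$\psi_\pm=\det[\mu_{i+j}\mp\mu_{i+j+1}]_{i,j=0}^{d-1}=\prod_jm_j(1\mp a_j)\prod_{i<j}(a_i-a_j)^2 .$$

In both cases $\mu$ is bounded and determines $\Gamma$. Moreover, $\psi\ne0$ almost surely and $\psi^2\gamma_0$ is bounded. Lemma B.5 with $\tau=\mu$ gives polynomials in $\Gamma^\Delta$ whose stationary loss approaches $\mathcal R_s^{\rm AR}$. Lemmas B.2 and 3.1 turn each of them into a network of fixed depth. $\square$

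### B.6 PROOF OF THEOREM 4.3

**Part (a).** Let $M=T^\epsilon$, where $\epsilon>0$ is small in terms of $s$. Choose $\kappa_0$ so that $n:=4D_{L_T}+2\le M^{1/10}$ for large $T$.

Suppose the claim fails. By Lemma B.4, some subsequence of networks satisfies $\mathbb E(e_T-e_T^{\rm AR})^2\to0$. Along a further subsequence, this holds conditionally on almost every $P$. Fix such a $P$, on which constants may now depend. The conditional loss is bounded.

**Step 1: varying $h_+$ alone.** Let $\zeta=(h_-,\mu)\in\mathbb R^s$. Choose a base point with $a_1=1$ and distinct $a_2,\dots,a_d\in(-1,1)$. By Lemma B.6, we can choose $\tilde c$ in the interior of its support so that $\partial m/\partial\tilde c$ is invertible and every $m_j\ne0$. Note that $m_1=S_{11}\tilde c_1^2>0$.

Near this point, $1/h_+$ is $1-a_1$ times a smooth positive function. The vector $\zeta$ is an invertible linear image of

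$$\Big(\sum_j\frac{m_j}{1+a_j}\,a_j^k\Big)_{k=0}^{s-1}.$$

Consider its Jacobian in the weights $m_j/(1+a_j)$ and the nodes $a_2,\dots,a_d$. Up to column scaling, it consists of the first $s$ rows of a confluent Vandermonde matrix of order $2d-1$, and so has rank $s$.

Thus $(a,\tilde c)\mapsto(1/h_+,\zeta)$ is a submersion at the base point. Restrict the prior to a small neighborhood $\mathcal U$. Then $(h_+,\zeta)$ has density at least $\kappa h_+^{-2}$ on a product of a half-line $[\varrho_0^2,\infty)$ and a box. On $\mathcal U$ we also have $1-\max_j|a_j|\ge\kappa/h_+$.

**Step 2: an idealized input.** Recompute the final window $(\bar y,y_T)$ after replacing $x_s$ by an independent stationary state. Given $\vartheta$, the result is $\mathcal N(0,\Gamma)$ and independent of $\bar y_1$. Write it as $\varrho g\mathbf 1_++b$, where $\varrho=\sqrt{h_+}$, $g\in\mathbb R$ and $b\perp\mathbf 1_+$. Set $X=(\varrho,X')$ with $X'=(\zeta,\bar y_1,g,b)$.

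By (8), $\Gamma=\frac12h_+\mathbf 1_+\mathbf 1_+^\top+O(1)$ on $\mathcal U$. Together with $\Gamma\succeq\sigma_v^2I$, this shows that the covariance of $(g,b)$ lies between $\kappa I$ and $CI$. The same is true of $\bar y_1$. So on $\mathcal U$, the vector $X\in\mathbb R^{3s+2}$ has density at least $\kappa\varrho^{-3}$ on $[\varrho_0,\infty)\times\mathcal B$. Here $\mathcal B$ is a fixed box that includes points with $(g,b)=(1,0)$.

Let $X_T$ be the same coordinates computed from $\hat\gamma$ and the actual windows. By (9), $e_T=p_T(X_T)$ for a deterministic polynomial $p_T$ of degree at most $n$.

On $\mathcal U\cap\{\varrho\le M\}$, the covariance of the sequence has norm at most $CM^4$, and the bias of $\hat\gamma$ is at most $CM^4/T$. Hence $\mathbb E_\vartheta\|\hat\gamma-\gamma\|^2\le CM^8/T$. The two final windows differ by $O(Me^{-\kappa T/M^2})$ in $L^2$.

Let $\mathcal K=[\varrho_0,M]\times\mathcal B$ and $\mathcal E=\{\vartheta\in\mathcal U,\ X\in\mathcal K\}$. By Chebyshev's inequality, $\|X_T-X\|\le CT^{-1/4}$ on $\mathcal E$, outside an event of probability at most $T^{-1/4}$.

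**Step 3: transferring the loss bound.** Let $I_T=\int_{\mathcal K}p_T^2\varrho^{-3}$ and $\|p_T\|_\infty=\max_{\mathcal K}|p_T|$. Markov's polynomial inequality bounds derivatives of order $k$ on $\mathcal K$ by $(Cn^2)^k\|p_T\|_\infty$. So $p_T$ is $Cn^2\|p_T\|_\infty$-Lipschitz within distance $n^{-2}$ of $\mathcal K$.

In particular, $|p_T|\ge\frac12\|p_T\|_\infty$ on a sub-box of side $\kappa n^{-2}$, which gives $\|p_T\|_\infty^2\le Cn^{6s+4}M^3I_T$. Step 2 gives

$$\kappa I_T\le\mathbb E[p_T(X)^2;\mathcal E]\le2\,\mathbb Ee_T^2+C(n^4T^{-1/2}+T^{-1/4})\|p_T\|_\infty^2 .$$

For small $\epsilon$ the last term is $o(I_T)$. Hence $I_T=O(1)$, and $p_T(X)-e_T\to0$ in probability on $\mathcal E$. It follows that $p_T$ converges in measure on $[\varrho_0,2\varrho_0]\times\mathcal B$ to the AR error $e^{\rm AR}(X)$.

**Step 4: $p_T$ becomes flat in $\varrho$.** Fix $X'$, and let $q(\varrho)=p_T(\varrho,X')$ and $J=\int_{\varrho_0}^Mq^2\varrho^{-3}d\varrho$. The Legendre expansion on $[\varrho_0,M]$ gives

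$$\max|q|\le(n+1)(M-\varrho_0)^{-1/2}\|q\|_{L^2}\le CnM\sqrt J.$$

Two applications of Markov's inequality then give $|q''|\le Cn^5M^{-1}\sqrt J\le C\sqrt{J/M}$.

So $q$ is within $C\varrho^2\sqrt{J/M}$ of its tangent line $\ell$ at $\varrho_0$, and $\int_{\varrho_0}^{\sqrt M}\ell^2\varrho^{-3}d\varrho\le CJ$. Minimizing over the intercept shows that this integral is at least $q'(\varrho_0)^2(\frac12\log M-C)$. Therefore $|q'|^2\le CJ/\log M$ on $[\varrho_0,2\varrho_0]$. Integrated over $X'$, this bound is $CI_T/\log M\to0$.

By Step 3, the continuous function $e^{\rm AR}$ does not depend on $\varrho\in[\varrho_0,2\varrho_0]$. At $(g,b)=(1,0)$ and fixed $\zeta$, it equals $\varrho\,\varphi(\varrho^2)$, where $\varphi=\sum_k\alpha_k^{\rm AR}-1$. The function $\varphi$ is rational in $h_+$, and it is nonzero by the proof of (4). A nonzero odd rational function cannot be constant on an interval. This proves (a).

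**Part (b).** Let $Y=\mathrm{Tr}\,G$. For a fixed polynomial map $\pi$, consider the forecast

$$y_{T-2}+e^{-Y}\pi(G)^\top\bar y. \tag{13}$$

Its coefficients are bounded continuous functions of $G\succeq0$. For each stable system, its loss therefore tends to $r_\vartheta(\alpha^0+e^{-\mathrm{Tr}\,\Gamma}\pi(\Gamma))$.

To average this limit over $\vartheta$, note that $\|e^{-Y}\pi(G)\|^2\le Ce^{-Y}$. Since $Y$ is a nonnegative Gaussian quadratic form, tilting by $e^{-Y}$ decreases the covariance, and $\mathbb E_\vartheta e^{-Y}\le(1+2\mathbb E_\vartheta Y)^{-1/2}$. Lemma B.1(a) and the concavity of $t\mapsto\sum_{k<t}a_j^{2k}$ give $\mathbb E_\vartheta y_t^2\le C\,\mathbb E_\vartheta Y$ for $t\le T$. Thus

$$\mathbb E_\vartheta[e^{-Y}y_t^2]\le C(\mathbb E_\vartheta y_t^2)^{1/2}\le C\sqrt{\gamma_0},$$

which is integrable over the prior. Dominated convergence applies. By Lemma B.5 with $\tau=\Gamma$ and $\psi=e^{-\mathrm{Tr}\,\Gamma}$, the limiting loss of (13) can be made arbitrarily close to $\mathcal R_s^{\rm AR}$.

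It remains to replace $e^{-Y}$ by a polynomial. Since $\mathbb E_\vartheta Y\le CT$, there is $K\asymp T$ with $\mathbb Ee^{4Y/K}\le2$. Let $\omega=K/(K+1)$. The Laguerre polynomials $\mathsf L_k$ satisfy (Szegő, 1975)

$$e^{-Y}=(1-\omega)\sum_{k\ge0}\omega^k\mathsf L_k(Y/K),\qquad |\mathsf L_k(x)|\le e^{x/2}\quad(x\ge0).$$

Truncating at $k<n=\lceil T^{1+\varepsilon/2}\rceil$ leaves an error of at most $\omega^ne^{Y/(2K)}$. The moments of $\pi(G)^\top\bar y$ grow polynomially in $T$, so (13) changes by $o(1)$ in $L^2$. The new forecast has degree at most $n+\deg\pi\le D_{L_T}$ for large $T$, and Lemma 3.1 realizes it. Lemma B.4 supplies the matching lower bound. $\square$

## C PROOFS FOR SECTION 5

**Proof of Theorem 5.1(a).** By Theorem 4.1 of Vladarean et al. (2026), whose proof also covers fixed $c$, the optimal forecast is $\eta_T\hat\gamma_1y_{T-1}$ with

$$\eta_T=\frac{\mathbb E[\hat\gamma_1y_{T-1}y_T]}{\mathbb E[\hat\gamma_1^2y_{T-1}^2]}.$$

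Let $V=\max_{t\le T}\mathbb E_\vartheta y_t^2$, so that $V\le C\sum_j\min\{T,(1-|a_j|)^{-1}\}$. The numerator is at most $3\,\mathbb EV^2=O(T)$ in absolute value.

For the denominator, consider the event that $a_1\ge1-1/T$ and all $a_j\ge0$. It has probability at least $\kappa/T$, and on it $\mathbb E_\vartheta y_ty_{t'}\ge\kappa\min(t,t')$ for all $t,t'\le T$. Every term in Isserlis' formula is then nonnegative, so

$$\mathbb E_\vartheta[\hat\gamma_1^2y_{T-1}^2]\ge(\mathbb E_\vartheta\hat\gamma_1)^2\,\mathbb E_\vartheta y_{T-1}^2\ge\kappa T^3.$$

The denominator is thus at least $\kappa T^2$. Hence $\eta_T=O(1/T)$, and the optimal loss is $\mathbb Ey_T^2-O(1)$. Since $\mathbb Ey_T^2=d\sigma_w^2\sum_{k<T}(2k+1)^{-1}+O(1)$, the stated loss follows. The sequence $\hat\gamma_1y_{T-1}$ is tight, so the forecast tends to zero in probability.

**Proof of Theorem 5.1(b).** Under (F), the stationary variance of $u$ is $2(\mu_0+\sigma_v^2)=1/\eta$ for every system. Its lag-one covariance is $\mu_1=\sigma_w^2\mathrm{Tr}(A)$. This gives the stated oracles, and $\mathbb E\,\mathrm{Tr}(A)^2=d/3$ gives their losses.

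The layers (6) output, respectively,

$$\eta\Big(\frac1N\sum_tu_{t+2}^2\Big)y_{T-2}\qquad\text{and}\qquad\eta\Big(\frac1N\sum_tu_{t+3}^2\Big)y_{T-2}+\eta\Big(\frac1N\sum_tu_{t+3}u_{t+2}\Big)u_{T-1}.$$

By Lemma B.2, their losses tend to $\mathcal R_s^\Delta$. Since $s\le3<s^\star$, identity (5) applies at every fixed depth. It shows that this limit cannot be improved, and that every sequence attaining it approaches $\hat y_T^\Delta$ in $L^2$. $\square$
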